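# How Tight Can Multitask Confidence Be? From Split Intervals to Worst-Task Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for multitask kernel regression usually multiply the posterior standard deviation by a scalar, and progress has meant shrinking that scalar. We ask how short the intervals can be when their form is unrestricted. For any known metric on the tasks, we give a formula for the minimax total width over fixed designs, up to logarithmic factors. The upper bound holds for every kernel. The lower bound holds for the linear kernel on every ellipsoid, a family that realizes every growth rate of the information gain. The optimal intervals split the posterior variance along a hierarchy of tasks and give each part its own multiplier. For $N$ linear tasks in dimension $d$ at distance $\epsilon$, the formula reveals a regime of order $\epsilon^{1/2}(dN)^{1/4}T^{3/4}$ between pooling and independent learning. As applications, we sharpen the regret guarantee of multitask UCB and determine the minimax worst-task regret in multitask active learning.

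## 1 Introduction

Data from related tasks should reduce our uncertainty about each of them. Sessa, Laforgue, Cesa-Bianchi and Krause [1] quantify this for the agnostic multitask (MT) regression of [2], where $N$ functions lie within distance $\epsilon$ of their average. Their intervals have the form $\mu_t\pm\beta_t(b)\sigma_t$, and they improve the multiplier by $\sqrt N$ at the two extreme values of the kernel parameter $b$. Their online and active learning guarantees both come from bounding the *total width* of the intervals at the $T$ queried points.

This suggests a more basic question: *what is the smallest total width that any valid multitask intervals can guarantee?*

In this work, we show that the answer for fixed designs is $\sqrt{T\Lambda_\epsilon(T)}$ up to logarithmic factors, where

$$
\Lambda_\epsilon(T)=\inf_{1\le h\le T}\Big\{\frac Th\,\Gamma(h)+N\,\Gamma(\epsilon^2h)\,\mathbf 1\{\epsilon^2h>1\}\Big\}. \tag{1}
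$$

Here $\Gamma$ is the single-task information gain, and the worst case is over kernels with that gain. To be as confident as with $h$ samples of a single task, *every* task must learn all the directions of its deviation that $h$ samples would reveal. This is so even when each task receives far fewer than $h$ samples.

The result extends to any metric on the tasks, such as the path metric of a weighted graph. Along the way, we find the order of the best bias multiplier for every $b$, gaining a further $\sqrt N$ over [1] at $b=1$. We then apply the new intervals to online and active learning.

**Related work.** The closest work is [1]. Like the graph-based intervals of [3, 4], it uses a single multiplier, and it gives no lower bound over all procedures. For finitely many unstructured arms, Wang et al. [5] optimize the weight between a task's own mean and that of the other tasks.

The decomposition of the posterior variance along a hierarchy, with one elliptical potential per component, is due to Hong et al. [6, 7]. They use it to bound Bayes regret when deviations are independent Gaussian draws. Our deviations are arbitrary and can reinforce each other, which calls for different multipliers and priors and gives a different rate.

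Pooling the tasks is a form of misspecified regression, for which nearly orthogonal features amplify errors [8, 9, 10], while localization can prevent this [11]. Our lower bound builds on the construction of [8, 9]. The additional constraint is that each task's error must have small RKHS norm.

We also use standard fixed-design concentration [12], phased elimination with uncertainty sampling [13], and chaining over nets (see, e.g., [14]). For a single task, our rate is the optimal kernel bandit rate $\sqrt{T\Gamma(T)}$ [13, 15].

**Notation.** We write $[N]=\{1,\dots,N\}$ and $L=\ln(eT)$. The letters $c,C$ denote positive universal constants, and $\approx$ hides powers of $L$. Functions are measured in RKHS norm.

## 2 Optimal Confidence Intervals for Multitask Kernel Regression

We first describe the estimator, then its intervals, and finally their optimality. Proofs are in the Supplementary Material.

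### 2.1 Multitask Kernel Regression on a Hierarchy

Let $k_{\mathcal X}$ be a kernel with separable RKHS and feature map $\phi$, normalized so that $\sup_x\|\phi(x)\|=1$. We observe $y_s=f_{i_s}(x_s)+\xi_s$, with conditionally 1-sub-Gaussian noise. The design $(i_s,x_s)_s$ is *fixed* if it is deterministic, and *adaptive* if it may depend on past observations.

We consider two classes of tasks, where $\epsilon\in(0,1]$, $f_{\rm avg}$ is the average task, and $\Delta$ is a metric on $[N]$:

$$
\mathcal F(\epsilon)=\{\|f_i\|\le1,\ \|f_i-f_{\rm avg}\|\le\epsilon\},\qquad
\mathcal F_\Delta=\{\|f_i\|\le1,\ \|f_i-f_j\|\le\Delta(i,j)\}.
$$

The first is the class of [1] with $B=1$. It lies between the classes $\mathcal F_\Delta$ whose nonzero distances all equal $\epsilon$ and $2\epsilon$, respectively.

A *hierarchy* is a finite forest $\mathcal V$ with weights $a_v>0$, in which each task is attached to a leaf. We write $v\ni i$ if $v$ is on the path from the leaf of $i$ to its root, and $u\prec v$ if $u$ is a strict descendant of $v$. Let $\mu_t$ and $\sigma_t^2$ be the kernel ridge mean and variance, with regularization 1, for the kernel

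$$
k\big((i,x),(j,x')\big)=k_{\mathcal X}(x,x')\sum_{v\ni i,j}a_v .
$$

The estimator of [1] with parameters $(b,\lambda)$ corresponds to a *star*. Its root has weight $a_0=\frac b{\lambda N(1+b)}$, and each task has a leaf of weight $a_i=\frac1{\lambda(1+b)}$.

Let $t_v$ count the rounds $s\le t$ that visit $v$, meaning $v\ni i_s$. At a leaf, let $V_v$ be the sum of $\phi(x_s)\phi(x_s)^\top$ over these rounds. Going upwards, set

$$
P_v=(I+a_vV_v)^{-1},\qquad W_v=V_vP_v,\qquad V_v=\sum_{u\text{ child of }v}W_u\quad\text{at internal nodes}.
$$

For a query $(i,x)$, set $z_v=\phi(x)$ at the leaf of $i$, and $z_{{\rm par}(v)}=P_vz_v$ along its path. The variance then splits as

$$
\sigma_t^2(i,x)=\sum_{v\ni i}\sigma_{t,v}^2(i,x),\qquad \sigma_{t,v}^2(i,x):=a_v\langle z_v,P_vz_v\rangle. \tag{2}
$$

**Information gain.** For real $s\ge0$, define

$$
\Gamma(s)=\sup\Big\{\ln\det\Big(I+\sum_jp_j\phi(x_j)\phi(x_j)^\top\Big):\ p_j\ge0,\ \sum_jp_j\le s\Big\},
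$$

where the sums are finite. Concavity of $\ln\det$ makes $\Gamma$ concave, so $\Gamma(s)/s$ is nonincreasing. Also $\ln(1+s)\le\Gamma(s)\le s$. The usual maximal information gain satisfies $2\gamma_T^{\rm st}\le\Gamma(T)\le6\gamma_T^{\rm st}$ (Appendix B).

Let $K_{t,v}$ be the Gram matrix of the rounds visiting $v$, for the kernel built from the subtree of $v$ alone. We set $\gamma_{t,v}=\frac12\ln\det(I+K_{t,v})$.

### 2.2 Split Confidence Intervals

The usual analysis multiplies all of $\sigma_t$ by the norm of the whole collection of tasks. In fact, each component of (2) needs to pay only for its own subtree.

**Theorem 1 (Split intervals).** *Suppose $\|f_i-\sum_{v\ni i}g_v\|\le\eta$ for all $i$, for some functions $g_v$. Let*

$$
B_{t,v}^2=\frac{\|g_v\|^2}{a_v}+\sum_{u\prec v:\ t_u\ge1}\frac{\|g_u\|^2}{a_u}+\eta^2t_v .
$$

*Then, with probability at least $1-\delta$,*

$$
|\mu_t(i,x)-f_i(x)|\le\eta+\sum_{v\ni i}(B_{t,v}+\nu_{t,v})\,\sigma_{t,v}(i,x) \tag{3}
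$$

*in each of the following senses.*

*(a) For a fixed design and any given $(t,i,x)$, with $\nu_{t,v}^2=2\ln(2/\delta)$. The weights may depend on $t$ and on the design.*

*(b) For an adaptive design and constant weights, simultaneously over all $(t,i,x)$, with $\nu_{t,v}^2=2\gamma_{t,v}+2\ln(|\mathcal V|/\delta)$.*

On the star, the factor $\sqrt N$ multiplies only the shared component $\sigma_{t,0}$. This helps even if one insists on a single multiplier. Write $G_t=\Gamma(t)+2\ln((N+1)/\delta)$.

**Proposition 1 (The best single multiplier).** *Take the star with $b>0$ and $\lambda=1$, and let $\kappa=\min\{1+b,N\}$. On $\mathcal F(\epsilon)$, under any adaptive design, with probability at least $1-\delta$,*

$$
|\mu_t(i,x)-f_i(x)|\le3\sqrt\kappa\,\big(\sqrt{1+b\epsilon^2}+\sqrt{G_t}\big)\,\sigma_t(i,x)\qquad\text{for all }t,i,x .
$$

*Conversely, let $N\ge3$ and take the linear kernel on the unit disk. Any multiplier valid for all noise-free designs of all lengths is at least $c\sqrt{\kappa(1+b\epsilon^2)}$.*

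At $b=1$ this multiplier depends only logarithmically on $N$, whereas all three multipliers in [1, Theorem 1] exceed $\sqrt{N/2}$. For $b\ge N$, the classical bias term $\sqrt{N(1+b\epsilon^2)}$ cannot be improved uniformly in time. We therefore keep the components of (3) separate.

### 2.3 The Minimax Total Width

Let $\mathcal N(r)$ be the largest number of tasks at pairwise distance at least $r$. Define

$$
A(h)=\frac Th\Gamma(h),\qquad Q(h)=\max_{h^{-1/2}<r\le1}\mathcal N(r)\,\Gamma(r^2h),\qquad \Lambda(T)=\inf_{1\le h\le T}\{A(h)+Q(h)\},
$$

with $Q(1)=0$. Fix $h$ attaining the infimum within a factor 2. If $h=1$, always report $[-1,1]$. Otherwise, proceed as follows.

1. Let $r_k=2^{-k}$ for $k=0,\dots,J$, where $J$ is the last index with $r_J>h^{-1/2}$. The nodes at level $k$ are the points of a maximal $r_k$-separated set of tasks.
2. Link each node at level $k\ge1$ to a nearest node at level $k-1$. Attach each task to a nearest node at level $J$, and discard nodes on no task's path.
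3. At time $t$, give a node $v$ at level $k$ the weight $a_v=r_k^2h/(t_v+1)$.
4. Report $\mu_t\pm w_t$ if $w_t\le1$, and $[-1,1]$ otherwise, where

$$
w_t(i,x)=\frac2{\sqrt h}+\sum_{v\ni i}\beta_{t,v}\,\sigma_{t,v}(i,x),\qquad \beta_{t,v}=\sqrt{4+\frac{8Lt_v}h}+\sqrt{2\ln\frac2\delta}. \tag{4}
$$

The half-width $\bar w_t=\min\{1,w_t\}$ depends on the design but not on the responses.

**Theorem 2 (Upper bound).** *For every kernel, metric, fixed design and $f\in\mathcal F_\Delta$, each of these intervals contains $f_i(x)$ with probability at least $1-\delta$. Moreover,*

$$
\sum_{t=1}^T\bar w_{t-1}(i_t,x_t)\le C\ln^2(eT/\delta)\,\sqrt{T\Lambda(T)} .
$$

By an *ellipsoid* we mean $\mathcal X=\{x\in\ell_2:\sum_kx_k^2/\alpha_k^2\le1\}$ with the linear kernel, where $1=\alpha_1\ge\alpha_2\ge\dots\ge0$ and $x_k=0$ whenever $\alpha_k=0$.

**Theorem 3 (Lower bound).** *For every ellipsoid, metric and horizon $T$, there is a fixed design with the following property under standard Gaussian noise. Let $I_t$ be intervals computed from the design and $y_1,\dots,y_{t-1}$. If $\mathbb P_f(f_{i_t}(x_t)\in I_t)\ge3/4$ for all $t\le T$ and $f\in\mathcal F_\Delta$, then at $f=0$,*

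$$
\mathbb E\sum_{t=1}^T|I_t|\ge\frac{\sqrt{T\Lambda(T)}}{70L}.
$$

Every kernel has the same $\Gamma$ on $[1,T]$ as some ellipsoid, up to a factor $O(L)$ (Lemma 3). Hence no bound in terms of $\Gamma$ and $\Delta$ improves on Theorem 2 by more than logarithmic factors.

**Corollary 1.** *Theorems 2 and 3 hold on $\mathcal F(\epsilon)$ with $\Lambda_\epsilon$ from (1) in place of $\Lambda$. At a constant level $\delta\le1/4$, the minimax total width is as follows.*

*(a) For $\mathcal F(\epsilon)$ on the unit ball of $\mathbb R^d$, with $T\ge Nd$, it is*

$$
\approx\ \sqrt{dT}+\min\Big\{\epsilon\sqrt d\,T,\ \ \epsilon^{1/2}(dN)^{1/4}T^{3/4},\ \ \sqrt{dNT}\Big\}.
$$

*(b) For $\mathcal F(\epsilon)$ on an ellipsoid with $\Gamma(s)\approx s^p$ on $[1,T]$, where $0<p<1$, it is $\approx Th_*^{-(1-p)/2}$, with*

$$
h_*=\min\big\{T,\ \max\{\epsilon^{-2},\ \epsilon^{-2p}T/N\}\big\}.
$$

*(c) For $N\ge T$ tasks evenly spaced on a unit segment, on the unit ball of $\mathbb R^d$ with $T\ge d$, it is $\approx d^{1/3}T^{2/3}$.*

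In (a), the outer terms of the minimum are the rates of pooling and of independent regression. At $\epsilon=\sqrt{N/T}$, the optimal width is smaller than both by a factor $\min\{d^{1/4},\sqrt N\}$.

In (b), for large $T$, the optimal width is that of independent regression multiplied by $\max\{\epsilon^{p(1-p)},N^{-(1-p)/2}\}$. The bounds of [1] suggest that the benefit of sharing may fade as each task collects more data. For polynomial information gain, it persists at all large horizons.

## 3 Sharper Guarantees for Multitask Online Learning

In the online protocol of [1], nature reveals $i_t$, the learner plays $x_t$, and the regret is $R(T)=\sum_t[\max_xf_{i_t}(x)-f_{i_t}(x_t)]$. MT-UCB maximizes the upper end of the confidence interval. We keep its estimator and use the intervals of Theorem 1(b), with $g_0=f_{\rm avg}$, $g_i=f_i-f_{\rm avg}$, and their norms replaced by the bounds $1$ and $\epsilon$.

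**Theorem 4.** *Let $T\ge N$, and use the star with $a_0=1$ and $a_i=\epsilon\sqrt{N/T}$. On $\mathcal F(\epsilon)$, with probability at least $1-\delta$,*

$$
R(T)\le C\Big(G_T\sqrt T+\epsilon T+\sqrt{\epsilon G_T}\,N^{1/4}T^{3/4}\Big).
$$

*The tasks, and even the available actions, may be chosen adaptively.*

By the AM–GM inequality, this is $O(G_T\sqrt T+\epsilon T\sqrt N)$, which already improves the similarity-dependent bounds of [1, Theorem 2] for $T\ge N$. Those bounds beat the independent rate $G_T\sqrt{NT}$ only when $\epsilon\ll\sqrt{G_T}\,N^{-1/4}T^{-1/2}$. For large $N$, Theorem 4 does so whenever $\epsilon\ll G_T\sqrt{N/T}$, a range wider by $\sqrt{G_T}\,N^{3/4}$.

It also improves on the misspecification bound $G_T\sqrt T+\epsilon T\sqrt{G_T}$ of [10] when $\epsilon\gg\sqrt{N/T}$. We do not claim that Theorem 4 is minimax for this regret, which sums over tasks.

## 4 Worst-Task Active Learning

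In the active protocol of [1], the learner proposes an action $x_t^i$ for every task and observes the outcome for one task of its choice. We let each task have its own finite candidate set $\mathcal X_i\subseteq\mathcal X$, as when each drug target has its own library of compounds. In the spirit of the uniform guarantees of [16], we measure

$$
R_{\max}(T)=\sum_{t=1}^T\max_{i\in[N]}\Big[\max_{x\in\mathcal X_i}f_i(x)-f_i(x_t^i)\Big].
$$

This dominates the task-averaged regret of [1]. Let $n_{\mathcal X}=\sum_i|\mathcal X_i|$.

**Algorithm.** Initially all pairs $(i,x)$ with $x\in\mathcal X_i$ are active. Run phases of length $n=1,2,4,\dots$, each using only its own data and the intervals of Section 2.3 for horizon $n$ and level $\delta/(n_{\mathcal X}T)$.

1. In each round, query an active pair of largest half-width, breaking ties in a fixed order. Propose arbitrary active actions for the other tasks.
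2. At the end of the phase, take the intervals from the first round in which this largest half-width was smallest.
3. Deactivate $(i,x)$ if its interval lies strictly below that of another active action of task $i$.

**Theorem 5.** *For every kernel and $f\in\mathcal F_\Delta$, with probability at least $1-\delta$,*

$$
R_{\max}(T)\le C\ln^2(en_{\mathcal X}T/\delta)\sqrt{T\Lambda(T)}.
$$

*Conversely, for every ellipsoid, metric and $T$, there are candidate sets of size at most $T+1$ on which every algorithm has $\mathbb E_fR_{\max}(T)\ge\sqrt{T\Lambda(T)}/(70L)$ for some $f\in\mathcal F_\Delta$, under standard Gaussian noise.*

The rates of Corollary 1, including the $T^{3/4}$ regime, are thus minimax regret rates. They apply to all algorithms, whether or not they use confidence intervals.

## 5 Future Directions

Our bound is optimal as a function of $\Gamma$, but some kernels allow shorter intervals. An ellipsoid and its set of axes $\{\alpha_ke_k\}$ have the same $\Gamma$, yet on the axes the factor $\epsilon^{p(1-p)}$ improves to $\epsilon^p$ (Appendix A.6). The information gain alone therefore does not determine multitask uncertainty. We do not know the exact rate for Matérn kernels, where localization as in [11] may help. We also leave open the logarithmic factors, the optimal width under fully adaptive designs, and the case of an unknown metric.

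## References

[1] P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, A. Krause. Multitask learning with no regret: from improved confidence bounds to active learning. arXiv:2308.01744, 2023.

[2] T. Evgeniou, C. Micchelli, M. Pontil. Learning multiple tasks with kernel methods. JMLR, 2005.

[3] N. Cesa-Bianchi, C. Gentile, G. Zappella. A gang of bandits. NeurIPS, 2013.

[4] S. Wu, A. Amini. Laplacian kernelized bandit. arXiv:2601.00461, 2026.

[5] Z. Wang, C. Zhang, M. Singh, L. Riek, K. Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. AISTATS, 2021.

[6] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS, 2022.

[7] J. Hong, B. Kveton, S. Katariya, M. Zaheer, M. Ghavamzadeh. Deep hierarchy in bandits. ICML, 2022.

[8] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

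[9] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[10] I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.

[11] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[12] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.

[13] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[14] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

[15] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[16] X. Li et al. Near-optimal policy identification in active reinforcement learning. ICLR, 2023.

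[17] Y. Abbasi-Yadkori. Online learning for linearly parametrized control problems. PhD thesis, University of Alberta, 2012.

---

# Supplementary Material

## A Multitask Regression and Confidence Intervals

We drop the time index when it is clear. Since $W_v=(I-P_v)/a_v$, the operator $W_v$ is monotone in $V_v$. It is also nonincreasing in $a_v$ and at most $V_v$. In particular, at every node,

$$
V_v\preceq\sum_{s:\,v\ni i_s}\phi(x_s)\phi(x_s)^\top. \tag{5}
$$

### A.1 Recursions on the hierarchy

Let $m_v=\sum_{s:v\ni i_s}y_s\phi(x_s)$ at a leaf, and $m_v=\sum_{u\text{ child}}P_um_u$ otherwise. Going downwards, let $\hat f_v=P_v\hat f_{{\rm par}(v)}+a_vP_vm_v$, with parent value zero at a root. Let $y_v$ be the vector of responses of the rounds visiting $v$.

**Lemma 1.** *(i) At the leaf $v$ of task $i$, we have $\mu(i,\cdot)=\hat f_v$.*

*(ii) For every $v$,*

$$
y_v^\top K_v(I+K_v)^{-1}y_v=\sum_{u\preceq v}a_u\langle m_u,P_um_u\rangle,\qquad 2\gamma_v=\sum_{u\preceq v}\ln\det(I+a_uV_u).
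$$

*(iii) Identity (2) holds. With the weights held fixed, adding an observation at $(i,x)$ increases $\ln\det(I+a_vV_v)$, for each $v\ni i$, by an amount $\iota_v\ge\sigma_v^2/(1+\sigma^2)$.*

*Proof.* Ridge regression maximizes $\sum_s(2y_sH_s-H_s^2)-\sum_v\|\psi_v\|^2/a_v$ over functions $\psi_v$, where $H_s=\sum_{v\ni i_s}\psi_v(x_s)$. The maximum is $y^\top K(I+K)^{-1}y$. For $P=(I+aV)^{-1}$, completing the square gives

$$
\max_\psi\Big\{2\langle m,f+\psi\rangle-\langle f+\psi,V(f+\psi)\rangle-\frac{\|\psi\|^2}a\Big\}=a\langle m,Pm\rangle+2\langle Pm,f\rangle-\langle f,VPf\rangle,
$$

attained at $f+\psi=Pf+aPm$. Eliminating the variables from the leaves upwards proves (i). The same elimination within a subtree proves the first identity in (ii).

Let $\Phi_v$ have the features of the rounds visiting $v$ as rows. Then $I+K_v=C_v+a_v\Phi_v\Phi_v^\top$, where $C_v=I$ at a leaf and $C_v=\bigoplus_{u\text{ child}}(I+K_u)$ otherwise. Woodbury's identity gives, inductively, $\Phi_v^\top C_v^{-1}\Phi_v=V_v$ and $\Phi_v^\top(I+K_v)^{-1}\Phi_v=W_v$. Hence $\det(I+K_v)=\det C_v\,\det(I+a_vV_v)$, which proves the second identity.

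For (iii), let $n_v=1+\sum_{u\prec v,\,u\ni i}\sigma_u^2$. We claim that $V_v$ increases by $z_vz_v^\top/n_v$. This holds at the leaf. If it holds at $v$, the Sherman–Morrison formula shows that $W_v$ increases by $(P_vz_v)(P_vz_v)^\top/(n_v+\sigma_v^2)$, which is the claim at the parent.

Thus $\iota_v=\ln(1+\sigma_v^2/n_v)$, and these increments telescope to $\ln(1+\sum_v\sigma_v^2)$. By the Schur complement formula, $\ln\det(I+K)$ increases by $\ln(1+\sigma^2)$. Together with (ii), this proves (2). Finally, $\iota_v\ge\sigma_v^2/(n_v+\sigma_v^2)\ge\sigma_v^2/(1+\sigma^2)$. ∎

### A.2 Proof of Theorem 1

Let $F_v$ be the sum of $g_u$ over $v$ and its ancestors.

**Lemma 2.** *Suppose $y_s=\sum_{v\ni i_s}g_v(x_s)+\zeta_s$ for arbitrary reals $\zeta_s$. Let*

$$
c_v=\sum_{s:v\ni i_s}\zeta_s^2+\sum_{u\prec v:\,t_u\ge1}\frac{\|g_u\|^2}{a_u}.
$$

*Then $|\mu(i,x)-\sum_{v\ni i}g_v(x)|\le\sum_{v\ni i}\sigma_v\sqrt{c_v+\|g_v\|^2/a_v}$.*

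*Proof.* Put $E_v=m_v-V_vF_v$. The recursion for $\hat f_v$ becomes

$$
\hat f_v-F_v=P_v(\hat f_{{\rm par}(v)}-F_{{\rm par}(v)})+a_vP_v(E_v-g_v/a_v).
$$

Unrolling it along the path of $i$ yields

$$
\mu(i,x)-\sum_{v\ni i}g_v(x)=\sum_{v\ni i}\langle a_vP_vz_v,\ E_v-g_v/a_v\rangle. \tag{6}
$$

We show by induction that $\langle q,E_v\rangle^2\le c_v\langle q,V_vq\rangle$ for all $q$. At a leaf, $E_v=\sum_s\zeta_s\phi(x_s)$, so this is Cauchy–Schwarz. At an internal node, $E_v=\sum_u(P_uE_u+W_ug_u)$, where only visited children contribute. For each of them,

$$
|\langle q,P_uE_u+W_ug_u\rangle|\le\sqrt{c_u\langle q,P_uV_uP_uq\rangle}+\|W_uq\|\|g_u\|\le\sqrt{\langle q,W_uq\rangle}\sqrt{c_u+\|g_u\|^2/a_u},
$$

because $P_uV_uP_u+a_uW_u^2=W_u$. Cauchy–Schwarz over the children completes the induction.

Now take $q=a_vP_vz_v$, so that $\langle q,(V_v+I/a_v)q\rangle=\sigma_v^2$. The corresponding term of (6) has absolute value at most

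$$
\sqrt{c_v\langle q,V_vq\rangle}+\|q\|\|g_v\|/a_v\le\sigma_v\sqrt{c_v+\|g_v\|^2/a_v}.\qquad∎
$$

The estimator is linear in $y$, so we treat signal and noise separately. For the signal, Lemma 2 with $|\zeta_s|\le\eta$ bounds the error by $\eta+\sum_vB_v\sigma_v$.

In case (a), the noise contributes a deterministic linear form in $\xi$. Lemma 2 with $g=0$ shows that its coefficient vector has Euclidean norm at most $\sum_v\sigma_v$. The sub-Gaussian tail bound proves (a).

In case (b), apply (6) with $g=0$ and $y=\xi$. By Cauchy–Schwarz and Lemma 1(ii), the term of $v$ is at most $\sigma_v\sqrt{\xi_v^\top K_v(I+K_v)^{-1}\xi_v}$ in absolute value. We use the self-normalized inequality [17, Chapter 3]: for predictable features in a separable Hilbert space, with Gram matrices $K_t$ and conditionally 1-sub-Gaussian noise, with probability at least $1-\delta$,

$$
\xi_{1:t}^\top K_t(I+K_t)^{-1}\xi_{1:t}\le\ln\det(I+K_t)+2\ln(1/\delta)\quad\text{for all }t.
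$$

Apply it to each subtree, with zero features on the rounds that do not visit it. A union bound over $\mathcal V$ proves (b). ∎

### A.3 Proof of Proposition 1

**Upper bound.** Take $g_0=f_{\rm avg}$, $g_i=f_i-f_{\rm avg}$ and $\eta=0$. The root component satisfies $\sigma_0^2\le a_0\|P_i\phi(x)\|^2\le(b/N)\sigma_i^2$, so $\sigma_0^2\le\frac b{N+b}\sigma^2$. All weights are at most 1, so (5) and Lemma 1(ii) give $\nu_i^2\le G_t$ and $\nu_0^2\le(N+1)G_t$. Moreover,

$$
B_i^2\le1+b\epsilon^2,\qquad \frac b{N+b}B_0^2\le\frac{N(1+b)}{N+b}(1+b\epsilon^2)\le\kappa(1+b\epsilon^2),\qquad \frac b{N+b}\nu_0^2\le2\kappa G_t .
$$

Substituting in (3) proves the bound.

**Lower bound.** With no data and all tasks equal to $e_1$, the error at $e_1$ is 1 and the variance is at most $2/\kappa$. This settles $b\epsilon^2\le1$, so assume $b\epsilon^2>1$, and hence $b>1$.

Let $\theta=\kappa^{-1/2}$ and $N'=2\lfloor(N-1)/2\rfloor\ge N/2$. For $N'$ tasks $j\ne1$, put $x_j=(\theta,\pm\sqrt{1-\theta^2})$, using each sign equally often, and $f_j=\epsilon x_j/2$. All other tasks are zero, so $f\in\mathcal F(\epsilon)$.

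Observe each $(j,x_j)$ a number of times tending to infinity. Then $W_j\to(1+b)x_jx_j^\top$ and $P_jm_j=W_jf_j$. Using $1/b\le2\theta^2$ and $N'\theta^2\ge1/2$, we obtain in the limit

$$
\mu(1,e_1)=\frac{N'\epsilon\theta/2}{N/b+N'\theta^2}\ge\frac{\epsilon\sqrt\kappa}{12},\qquad \sigma^2(1,e_1)=\frac1{1+b}\Big(1+\frac1{N/b+N'\theta^2}\Big)\le\frac3{1+b}.
$$

Since $f_1=0$, the multiplier is at least $\epsilon\sqrt{\kappa(1+b)}/21$. ∎

### A.4 Proof of Theorem 2

If $h=1$, the claim follows from $2\Lambda(T)\ge A(1)\ge T\ln2$. Assume $h>1$. There are $J+1\le L$ levels.

**Coverage.** For a node $v$ located at task $j$, let $g_v$ be $f_j$ minus the function at its parent, or $f_j$ itself at a root. A maximal $r_k$-separated set is an $r_k$-cover. Hence $\|g_v\|\le2r_k$ at level $k$, and we may take $\eta=2h^{-1/2}\ge r_J$.

It follows that $\|g_u\|^2/a_u\le4(t_u+1)/h$, which is at most $8t_u/h$ for visited nodes. At each level below $v$, the counts of its descendants add up to $t_v$. Therefore

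$$
B_{t,v}^2\le\frac{4(t_v+1)}h+\frac{8Jt_v}h+\frac{4t_v}h\le4+\frac{8Lt_v}h,
$$

and Theorem 1(a) gives coverage.

**A potential for each node.** Fix $v$ at level $k$, write $\Gamma_k=\Gamma(r_k^2h)$, and let $\Psi_n$ be $\ln\det(I+a_vV_v)$ after $n$ visits. This quantity changes only when $v$ is visited, and $\Psi_0=0$.

At visit $n+1$, first add the observation with the old weights, and call the increment $\iota^{(n)}$. Since $a_v=r_k^2h/(n+1)$, inequality (5) gives $\Psi_n+\iota^{(n)}\le\Gamma_k$.

Next update the weights. Lowering the weights of descendants can only increase $V_v$, while $a_v$ is multiplied by $\frac{n+1}{n+2}$. By concavity,

$$
\Psi_{n+1}\ge\frac{n+1}{n+2}\big(\Psi_n+\iota^{(n)}\big)\ge\Psi_n+\iota^{(n)}-\frac{\Gamma_k}{n+2}.
$$

Telescope over all visits but the last, and use $\Psi_n+\iota^{(n)}\le\Gamma_k$ for the last. With $T_v$ visits in total,

$$
\sum_n\iota^{(n)}\le\Gamma_k\sum_{j=1}^{T_v}\frac1j\le L\,\Gamma_k. \tag{7}
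$$

**Summing the widths.** In a given round, let $X=\sum_{v\ni i}\beta_v^2\sigma_v^2$. Since $\beta_v\ge1$, we have $X\ge\sigma^2$, and Lemma 1(iii) gives

$$
\sum_{v\ni i}\beta_v^2\iota_v\ge\frac X{1+X}\ge\frac12\min\{1,X\}.
$$

Cauchy–Schwarz gives $w\le2h^{-1/2}+\sqrt{LX}$. Hence

$$
\bar w^2\le\frac8h+2L\min\{1,X\}\le\frac8h+4L\sum_{v\ni i}\beta_v^2\iota_v .
$$

At all times, $\beta_v^2\le8+4\ln(2/\delta)+16LT_v/h$. Level $k$ has at most $\mathcal N(r_k)$ nodes, and their counts sum to $T$. By (7), its total contribution to $\sum_t\sum_v\beta_v^2\iota_v$ is at most

$$
L\big[(8+4\ln(2/\delta))\,Q(h)+16L\,A(h)\big].
$$

Summing over levels and using $T/h\le A(h)/\ln2$ gives $\sum_t\bar w^2\le CL^3\ln(eT/\delta)\Lambda(T)$. Cauchy–Schwarz over the rounds concludes the proof. ∎

### A.5 Proof of Theorem 3

For an ellipsoid and $s\ge1$, let $D(s)=\max\{m\in\mathbb N:m\le s\alpha_m^2\}$, so that $1\le D(s)\le s$.

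**Lemma 3.** *For $1\le s\le T$, an ellipsoid satisfies $D(s)\ln2\le\Gamma(s)\le3L\,D(s)$. Given any kernel with information gain $\tilde\Gamma$, some ellipsoid has $D(s)=\lfloor\tilde\Gamma(s)/\tilde\Gamma(1)\rfloor$.*

*Proof.* Write $D=D(s)$. Placing mass $s/D$ on each $\alpha_ke_k$, $k\le D$, gives the lower bound. Any $\Sigma=\sum_jp_jx_jx_j^\top$ of mass at most $s$ satisfies $\sum_k\Sigma_{kk}/\alpha_k^2\le s$. By Hadamard's inequality,

$$
\ln\det(I+\Sigma)\le\sum_k\ln(1+\Sigma_{kk})\le D\ln(1+s)+s\alpha_{D+1}^2\le DL+D+1\le3LD.
$$

For the last claim, take $\alpha_m^2=m/\tilde\Gamma^{-1}(m\tilde\Gamma(1))$. This sequence starts at 1 and is nonincreasing by concavity. ∎

The next lemma constructs many instances that each differ from zero at only one pair of a common set. A shared function creates the spike, and the task deviations cancel its effect at all other pairs.

**Lemma 4.** *Let $\Lambda=\Lambda(T)$ and $\rho=\sqrt{\Lambda/T}/(30L)$. There is a set $\mathcal Z\subset[N]\times\mathcal X$ of size $M\ge64T\rho^2$, with at most $T$ points per task, such that for each $z\in\mathcal Z$ some $f^z\in\mathcal F_\Delta$ equals $\rho$ at $z$ and vanishes on $\mathcal Z\setminus\{z\}$.*

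*Proof.* For the size condition, it suffices that $M\ge\Lambda/(6L)=150LT\rho^2$.

Suppose first that $A(T)=\Gamma(T)\ge\Lambda/2$. Take $M=D(T)\ge\Lambda/(6L)$ and $\mathcal Z=\{(1,\alpha_Me_k):k\le M\}$. For the $k$-th pair, let all tasks equal $\rho e_k/\alpha_M$. Their squared norm is at most $\rho^2T/M\le1$.

Otherwise $A(T)<\Lambda/2$, while $A(1)\ge\Lambda$. By continuity, some $h\in(1,T)$ has $A(h)=\Lambda/2$, and hence $Q(h)\ge\Lambda/2$. Let $r$ attain $Q(h)$, which is possible because $\mathcal N$ is a left-continuous step function. Put

$$
n=D(h),\qquad m=D(r^2h)\in[1,n].
$$

Choose an $r$-separated set $S$ of $\min\{\mathcal N(r),T\}$ tasks. We give each of them $m$ points, so $M=|S|m\le T^2$. Lemma 3 and $\Lambda\le T$ imply

$$
M\ge\frac\Lambda{6L},\qquad \frac{\rho^2h}n\le\frac1{150L}. \tag{8}
$$

We shall also use $n/\alpha_n^2\le h$ and $m/\alpha_m^2\le r^2h$.

We now define points $x_{jk}$ for $j\in S$ and $k\le m$. For each target $(j,k)$, we then find $f_0$ and $(g_{j'})_{j'\in S}$ with

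$$
\|f_0\|\le\tfrac12,\qquad\|g_{j'}\|\le\tfrac r2,\qquad\langle f_0+g_{j'},x_{j'k'}\rangle=\rho\,\mathbf 1\{(j',k')=(j,k)\}. \tag{9}
$$

*Case $m>n/2$.* Take $x_{jk}=\alpha_me_k$, $f_0=0$, $g_j=\rho e_k/\alpha_m$, and all other deviations zero. By (8), $\|g_j\|^2\le2r^2\rho^2h/n\le r^2/4$.

*Case $m\le n/2$.* Choose unit vectors $\omega_{jk}$ supported on coordinates $m+1,\dots,n$, whose pairwise squared inner products are at most $8L/(n-m)$. Normalized random sign vectors achieve this with positive probability. Indeed, by Hoeffding's inequality each pair fails with probability at most $2e^{-4L}$, and there are at most $T^4/2$ pairs. Set

$$
x_{jk}=\frac{\alpha_me_k+\alpha_n\omega_{jk}}{\sqrt2},
$$

which lies in the ellipsoid because the $\alpha_k$ are nonincreasing. For the target $(j,k)$, let

$$
f_0=\frac{\sqrt2\rho}{\alpha_n}\,\omega_{jk},\qquad g_{j'}=-\frac{\sqrt2\rho}{\alpha_m}\sum_{k':\,(j',k')\ne(j,k)}\langle\omega_{jk},\omega_{j'k'}\rangle\,e_{k'} .
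$$

The identity in (9) holds by cancellation. By (8),

$$
\|f_0\|^2\le\frac{2\rho^2h}n\le\frac14,\qquad\|g_{j'}\|^2\le\frac{2\rho^2m}{\alpha_m^2}\cdot\frac{16L}n\le\frac{32}{150}r^2\le\frac{r^2}4 .
$$

In both cases, extend to all tasks by

$$
f_i=f_0+\sum_{j\in S}\big(1-2\Delta(i,j)/r\big)_+\,g_j .
$$

At most one coefficient is nonzero, so $\|f_i\|\le1$, and $f_j=f_0+g_j$ on $S$. If tasks $i,i'$ have nonzero coefficients for different $j,j'$, then

$$
\|f_i-f_{i'}\|\le r-\Delta(i,j)-\Delta(i',j')\le\Delta(i,i').
$$

Otherwise at most one $j$ is involved, and its coefficient is $(2/r)$-Lipschitz, which gives the same bound. Thus $f\in\mathcal F_\Delta$. ∎

To prove Theorem 3, let the design cycle through $\mathcal Z$. Before round $t$, the current pair $z$ has been observed at most $T/M$ times. The laws of the past data under $0$ and $f^z$ therefore have Kullback–Leibler divergence at most $T\rho^2/(2M)\le1/128$. By Pinsker's inequality, their total variation distance is at most $1/16$.

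Under $f=0$, the interval $I_t$ thus contains both $0$ and $\rho$ with probability at least $1-\frac14-\frac14-\frac1{16}=\frac7{16}$. Summing over rounds gives $7\rho T/16\ge\sqrt{T\Lambda}/(70L)$. ∎

### A.6 Proof of Corollary 1, and the example of the axes

If all distances equal $\epsilon$, then $\Lambda\ge\Lambda_\epsilon$ by taking $r=\epsilon$ in $Q$. If they all equal $2\epsilon$, then $Q(h)\le\Gamma(h)+N\Gamma(4\epsilon^2h)\mathbf 1\{4\epsilon^2h>1\}$ and $Q(1)=0$. Replacing $h$ by $\max\{1,h/4\}$ shows that $\Lambda\le8\Lambda_\epsilon$. The first claim follows from the inclusions in Section 2.1.

*(a)* Here $\Gamma(s)\approx\min\{s,d\}$. The three upper bounds follow from $h=\min\{T,\epsilon^{-2}\}$, $h=\min\{T,\sqrt{dT/N}/\epsilon\}$ and $h=T$.

Conversely, consider the objective in (1) divided by $T$, up to constants. It is always at least $d/T$. If $h\le d$, it is at least $1\ge Nd/T$. If $h>d$, it is at least $d\epsilon^2$, $\epsilon\sqrt{dN/T}$ or $Nd/T$, according to whether $\epsilon^2h$ lies in $(0,1]$, $(1,d]$ or $(d,\infty)$. The middle case uses AM–GM.

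*(b)* The objective divided by $T$ is $\approx h^{p-1}+(N/T)\epsilon^{2p}h^p\mathbf 1\{\epsilon^2h>1\}$. At $h_*$, the second term is at most the first. For $h<h_*$ the first term exceeds $h_*^{p-1}$, and for $h_*<h\le T$ the second does.

*(c)* Here $\mathcal N(r)$ is of order $1/r$ on the relevant range, so $Q(h)\approx\sqrt{dh}$ for $h\ge d$, $h>1$. The nonincreasing $A$ and the nondecreasing $Q$ balance at $h=d^{1/3}T^{2/3}$. ∎

**The axes.** By Hadamard's inequality, $\{\alpha_ke_k\}$ has the same $\Gamma$ as its ellipsoid. Suppose axis $k$ has been observed $n_k$ times in total and $n_{ik}$ times for task $i$. On $\mathcal F(\epsilon)$, the estimates given by zero, the task's own mean and the pooled mean admit half-widths $\alpha_k$, $n_{ik}^{-1/2}$ and $2\epsilon\alpha_k+n_k^{-1/2}$, up to a factor depending on $\delta$. The smallest has square at most

$$
C\big[\min\{\alpha_k^2,1/n_k\}+\min\{\epsilon^2\alpha_k^2,1/n_{ik}\}\big].
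$$

For $\alpha\le1$, we have $\sum_{0\le j<n}\min\{\alpha^2,1/j\}\le4\ln(1+n\alpha^2)$. By concavity of $\Gamma$, the squares therefore sum to $O(\Gamma(T)+N\Gamma(\epsilon^2T/N))$. When $\Gamma(s)\approx s^p$, the second term gives the factor $\epsilon^p$ stated in Section 5.

## B Online Learning

**Proof of Theorem 4.** Write $a=\epsilon\sqrt{N/T}\le1$ and $G=G_T\ge1$. At a leaf, $\sigma_i\le\sqrt a$, $B_i\le\epsilon/\sqrt a$ and $\nu_i^2\le G$. At the root, $\sigma_0\le1$ and $B_0^2\le1+N\epsilon^2/a=1+aT$. Lemma 1(ii), with $\ln\det(I+aV_i)\le at_i$, gives $\nu_0^2\le G+aT$.

Since $\sigma^2\le2$, Lemma 1(iii) and (5) give $\sum_t\sigma_{t-1,0}^2(i_t,x_t)\le3\Gamma(T)$. On the event of Theorem 1(b), the regret of each round is at most twice the half-width at the played point. Hence

$$
R(T)\le2\Big(\epsilon T+T\sqrt{aG}+2\sqrt{G+aT}\,\sqrt{3TG}\Big)\le C\big(G\sqrt T+\epsilon T+T\sqrt{aG}\big).\qquad∎
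$$

**Comparison of $\Gamma$ with $\gamma^{\rm st}$.** The inequality $2\gamma_T^{\rm st}\le\Gamma(T)$ is immediate. For the converse, select $T$ points greedily by single-task posterior variance, up to arbitrarily small slack, and let $V$ be their covariance operator. Monotonicity and concavity of $\ln\det$ give

$$
\Gamma(T)\le\ln\det(I+V)+T\sup_x\langle\phi(x),(I+V)^{-1}\phi(x)\rangle.
$$

The last term is at most the sum of the greedy variances, which is at most $2\ln\det(I+V)$. Thus $\Gamma(T)\le6\gamma_T^{\rm st}$.

## C Active Learning

**Proof of Theorem 5, upper bound.** Conditionally on earlier phases, both the design of a phase and its selected round are deterministic. By Theorem 2 and a union bound, all intervals used for elimination are correct with probability at least $1-\delta$. On this event, no optimal action is removed.

Consider a completed phase of length $n$, and let $w^*$ be the largest active half-width in its selected round. Each query maximizes the half-width, so Theorem 2 gives

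$$
nw^*\le C\ln^2(en_{\mathcal X}T/\delta)\sqrt{n\Lambda(n)}.
$$

Every surviving action is within $4w^*$ of optimal for its task. The next phase therefore costs at most $8nw^*$. Replacing $h$ by $\min\{h,n\}$ shows that $\Lambda(n)\le\Lambda(T)$. Summing over the dyadic lengths $n\le T$, and adding at most 2 for the first round, proves the bound.

**Lower bound.** Take $\mathcal Z$ from Lemma 4 and $\mathcal X_i=\{0\}\cup\{x:(i,x)\in\mathcal Z\}$. Under $f=0$, some $z=(i,x)\in\mathcal Z$ is queried at most $T/M$ times in expectation. Both $f^z$ and $-f^z$ belong to $\mathcal F_\Delta$ and vanish at every other candidate pair. By the chain rule for the Kullback–Leibler divergence and Pinsker's inequality, the law of the interaction under each of them is within total variation $1/16$ of its law under zero.

Let $q$ be the fraction of rounds in which $x_t^i=x$. Task $i$ alone has regret $\rho T(1-q)$ under $f^z$ and $\rho Tq$ under $-f^z$. The two expectations sum to at least $7\rho T/8$, so one of them is at least $7\rho T/16\ge\sqrt{T\Lambda(T)}/(70L)$. ∎
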